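# A BDDC Preconditioner with One Primal Constraint per Cross Point for a $C^0$ Interior Penalty Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BDDC preconditioner of Brenner, Park, Sung and Wang for the $Q_2$ $C^0$ interior penalty method has four coarse unknowns at each cross point. We show that one is enough for the clamped biharmonic problem on a quasi-uniform Cartesian decomposition. The primal constraint is a combination of deflection and slope that alternates in a checkerboard pattern, and the averaging operator receives a local correction. The condition number is still bounded by $C(1+\ln(H/h))^2$, independently of the number of subdomains, and the size of the coarse space is asymptotically the smallest for which BDDC is well defined. For a square divided into equal squares, we determine exactly which two-color constraints of this form are scalable. The deflection alone is not. We also show there that the bound fails without the correction of the averaging operator.

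## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded polygonal domain and $f\in L_2(\Omega)$. The clamped plate problem asks for $u\in H_0^2(\Omega)$ with

$$\int_\Omega \nabla^2u:\nabla^2v\,dx=\int_\Omega fv\,dx\qquad\forall\,v\in H_0^2(\Omega).$$

Let $\mathcal T_h$ be a conforming quasi-uniform mesh of axis-parallel rectangles whose longest edge has length $h$, and let $V_h\subset H_0^1(\Omega)$ be its $Q_2$ finite element space. The $C^0$ interior penalty method [7, 4] solves the problem in $V_h$, with the left-hand side replaced by

$$a_h(v,w)=\sum_{T\in\mathcal T_h}\int_T\nabla^2v:\nabla^2w\,dx+\sum_e\int_e\Big(\{\partial_n^2v\}[\partial_nw]+\{\partial_n^2w\}[\partial_nv]+\frac{\eta}{|e|}[\partial_nv][\partial_nw]\Big)ds .$$

Here $e$ runs over the mesh edges and $\eta$ is a sufficiently large penalty parameter. On an interior edge whose normal points from $T_-$ to $T_+$, we put $[\partial_nv]=\partial_nv_+-\partial_nv_-$, and $\{\cdot\}$ is the mean of the two traces. On a boundary edge with the outward normal, $[\partial_nv]=-\partial_nv$ and $\{\cdot\}$ is the trace.

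Brenner, Park, Sung and Wang [2] constructed a preconditioner for this method by balancing domain decomposition by constraints (BDDC) [6], with the condition number bound $C(1+\ln(H/h))^2$ for subdomains of size $H$. At every cross point they take $v$, $\partial_xv$, $\partial_yv$ and $\partial_{xy}v$ as primal unknowns. The FETI-DP analysis for plates in [11] likewise makes all the unknowns at a cross point primal, and the recent isogeometric method [14] has four primal unknowns there. The coarse problem of the older balancing method [9] has at least three unknowns for each floating subdomain. The coarse problem couples all the subdomains, so it is natural to ask how many of these unknowns are needed.

We show that one per cross point suffices, as it does for the Laplace equation. The primal unknown at the cross point $p$ is

$$\ell_p(v)=v(p)+(z_p-p)\cdot\nabla v(p),\tag{1.1}$$

the height of the tangent plane at a nearby point $z_p$. For subdomains that are cells of a quasi-uniform Cartesian grid, we prove the following.

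* Let $z_p$ be alternately the center of the cell to the northeast and of the cell to the southwest of $p$. With a locally corrected averaging operator, the bound $C(1+\ln(H/h))^2$ holds (Theorem 1).
* No well-defined BDDC method has fewer primal unknowns than there are floating subdomains (Proposition 1). On an $N\times N$ decomposition this lower bound is $(N-2)^2$. We use $(N-1)^2$, while [2] uses $4(N-1)^2$.
* On the uniform $N\times N$ decomposition, suppose that $(z_p-p)/H$ takes two fixed values in a checkerboard pattern. Then the method is scalable exactly when a certain triangle inequality holds (Theorem 2). Otherwise it is undefined or its condition number is at least $cN^2$. The choice $z_p=p$ is not scalable.
* On the same decomposition, with the uncorrected averaging of [2], the condition number is at least $c\min(N^2,H/h)$ for every choice of the $z_p$ for which the method is defined (Theorem 3).

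The usual way to justify a small set of primal constraints is to compare neighboring subdomains along a short path of constraints [8]. That is impossible here, because every interior block of at least $2\times2$ subdomains can fold without storing energy (Remark 3). We prove instead a global rigidity inequality with a uniform constant (Lemma 3). Its qualitative antecedent is the fact that pointed plane graphs have no nontrivial polyhedral liftings [13, 12]. The proof uses the signed area of polygons with prescribed side directions, a quadratic form studied in [1]. It is a discrete version of the classical use of $\int\det\nabla^2u\,dx=0$ for nondivergence equations in the plane (cf. [15]). To our knowledge, these ideas have not been used before to select primal constraints.

Section 2 sets up the spaces and Section 3 defines the preconditioner. The condition number estimate is proved in Section 4, and the lower bounds in Section 5.

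## 2 A Subspace Decomposition

Take a Cartesian grid of the plane with vertices $(x_i,y_k)$, $i,k\in\mathbb Z$, whose spacings lie between $c_0H$ and $H$. We assume that $\bar\Omega$ is a union of closed cells. The cells in $\Omega$ are the subdomains $\Omega_1,\dots,\Omega_J$. Each is a union of elements, with at least two in each direction.

The interface is $\Gamma=\bigcup_j\partial\Omega_j\setminus\partial\Omega$. A *cross point* is a grid vertex in $\Omega$, and we assume that there is at least one. A subdomain is *floating* if all its corners are cross points. The vertex $(x_i,y_k)$ is *even* or *odd* according to the parity of $i+k$.

We write $\Lambda=1+\ln(H/h)$. Unless stated otherwise, the constants in $\lesssim$ and $\approx$ depend only on $c_0$, $\eta$, the quasi-uniformity of $\mathcal T_h$, and the number $\gamma$ in Definition 1 where that definition is assumed.

Let $W_j$ be the space of continuous piecewise $Q_2$ functions on $\Omega_j$, without boundary conditions. We use the modified degrees of freedom (dofs) of [5, 2]. In one variable, these are the Lagrange dofs with the first and last midpoint values replaced by the derivatives at the two endpoints. The dofs of $W_j$ are their tensor products.

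Thus there are four *corner dofs* $v,\partial_xv,\partial_yv,\partial_{xy}v$ at each corner of $\Omega_j$. The *edge dofs* are the values of $v$ and of its transversal derivative ($\partial_xv$ or $\partial_yv$) at the nodes inside a side. Together they are the *boundary dofs*. The dofs on a closed side carry the same information as the traces of $v$ and $\partial_nv$ there.

For an open rectangle $R$ made of elements, put

$$|v|_R^2=\sum_{T\subset \bar R}|v|_{H^2(T)}^2+\sum_{e\text{ interior to }R}|e|^{-1}\|[\partial_nv]\|_{L_2(e)}^2 .$$

If $\varphi\in W_j$ is the nodal basis function of a dof that is a derivative of order $m\in\{0,1,2\}$, and $p$ is a corner of $\Omega_j$, scaling gives

$$|\varphi|_{\Omega_j}\lesssim h^{m-1},\qquad h\,|\partial_{xy}v(p)|\lesssim|v|_{\Omega_j}\quad\forall\,v\in W_j.\tag{2.1}$$

Let $a_{h,j}$ be the part of $a_h$ that comes from the elements and interior edges of $\Omega_j$. We fix $\eta$ so large that $a_h$ is coercive and $a_{h,j}(v,v)\approx|v|_{\Omega_j}^2$ on $W_j$. This is possible by the standard inverse estimates [4].

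Let $\mathcal W$ be the space of all $v=(v_j)\in\prod_jW_j$ whose dofs located on $\partial\Omega$ vanish, and put

$$a_h^C(v,w)=\sum_ja_{h,j}(v_j,w_j),\qquad \|v\|_h^2=\sum_j|v_j|_{\Omega_j}^2\approx a_h^C(v,v).$$

The members of $\mathcal W$ with single-valued dofs form the space $V_{h,C}$ of [2]. It consists of the $v\in V_h$ with $[\partial_nv]=0$ on every $\partial\Omega_j$, and $a_h=a_h^C$ on it.

For $v\in\mathcal W$, let $\mathbb Hv\in\mathcal W$ minimize $a_h^C$ among the functions with the same boundary dofs as $v$ on every subdomain. This is the discrete biharmonic extension. Put $V_{h,C}(\Gamma)=\mathbb HV_{h,C}$, and define the Schur complement by

$$\langle S_hv,w\rangle=a_h(v,w)\qquad\forall\,v,w\in V_{h,C}(\Gamma).$$

**Remark 1.** By [2, Lemma 1], there is a splitting $V_h=V_{h,C}\oplus V_{h,D}$ with $a_h(v,v)\approx a_h(v_C,v_C)+a_h(v_D,v_D)$. The preconditioner for the full system in [2] solves exactly on $V_{h,D}$ and on the functions in $V_{h,C}$ with zero boundary dofs, and applies BDDC to $S_h$. We change only this last component. The bound of Theorem 1 therefore carries over to the full system by that lemma.

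## 3 A BDDC Preconditioner

Let $Z=(z_p)$ assign a point of $\mathbb R^2$ to each grid vertex, and define $\ell_p$ by (1.1). Note that

$$\ell_p(w)=w(z_p)\qquad\text{if $w$ is affine.}\tag{3.1}$$

The partially assembled spaces are

$$\mathcal W_Z=\{v\in\mathcal W:\text{ at each cross point $p$, the four numbers $\ell_p(v_j)$ coincide}\},\qquad\mathcal H_Z=\mathbb H\mathcal W_Z .$$

We write $s\wedge t=s_1t_2-s_2t_1$ for $s,t\in\mathbb R^2$.

**Definition 1.** The family $Z$ is *admissible*, with constant $\gamma>0$, if $|z_p-p|\le H/\gamma$ for all $p$ and the following holds at each cross point $p$. The four grid neighbors of $p$ can be listed counterclockwise as $p_1,\dots,p_4$, starting from a suitable one, so that the vectors $t_i=(z_{p_i}-z_p)/H$ satisfy

$$D_{ik}:=t_i\wedge t_k\ge\gamma\qquad(1\le i<k\le4).\tag{3.2}$$

Geometrically, when every vertex $p$ is moved to $z_p$, the four edges at a cross point fan out in their original cyclic order within a half-plane.

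**Lemma 1.** *Let $z_p$ be the center of the cell to the northeast of $p$ if $p$ is even, and of the cell to the southwest of $p$ if $p$ is odd. Then $Z$ is admissible with $\gamma=c_0^2$.*

*Proof.* Start the list with the northern neighbor if $p$ is even, and with the southern neighbor if $p$ is odd. Up to a common sign, the vectors $t_1,\dots,t_4$ are

$$(a_1,0),\qquad(a_2,b_1),\qquad(a_1,b_2),\qquad(0,b_1).$$

Here $Ha_m$ is the horizontal distance from $z_p$ to the cell center $m$ columns away, and $Hb_m$ is the vertical distance to the cell center $m$ rows away. The directions are west and south for even $p$, and east and north for odd $p$. The numbers $a_1$, $b_1$, $a_2-a_1$ and $b_2-b_1$ are at least $c_0$, and

$$D_{12}=D_{14}=D_{34}=a_1b_1,\quad D_{13}=a_1b_2,\quad D_{24}=a_2b_1,\quad D_{23}=a_2b_2-a_1b_1 .\qquad\square$$

Functions in $\mathcal W_Z$ can be discontinuous at the cross points, and we remove these jumps with smooth functions. Parametrize each of the four interface sides at a cross point $p$ by the distance $s\in[0,a]$ from $p$. Let $s_0$ be a mesh vertex closest to $a/2$, so that $s_0\approx a-s_0\approx H$, and put

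$$\phi(s)=1-\frac{s^2}{as_0}\quad(s\le s_0),\qquad\phi(s)=\frac{(a-s)^2}{a(a-s_0)}\quad(s\ge s_0).$$

On each subdomain at $p$, let $\Phi_p$ be the tensor product of the functions $\phi$ of its two sides at $p$. Let $\Phi_p=0$ elsewhere. Then $\Phi_p\in V_{h,C}\cap C^1(\bar\Omega)$ and $\Phi_p(p)=1$. All its other corner dofs vanish, and

$$\ell_q(\Phi_p)=\delta_{pq},\qquad\|\nabla\Phi_p\|_{L_\infty(\Omega)}+\|\Phi_p\|_h\lesssim H^{-1}.\tag{3.3}$$

For $v\in\mathcal W$, let $\bar v(p)$ be the mean of the four values $v_j(p)$, and define $v^*\in\mathcal W$ by

$$v_j^*=v_j+\sum_p\big(\bar v(p)-v_j(p)\big)\Phi_p|_{\Omega_j},\tag{3.4}$$

where $p$ runs over the cross points on $\partial\Omega_j$. Let $M:\mathcal W\to V_{h,C}$ replace every shared dof by its arithmetic mean. We consider the two operators

$$P_\Gamma v=\mathbb HMv,\qquad P_*v=\mathbb HMv^* .$$

The first is the averaging operator of [2]. The second costs no additional subdomain solve. Both depend only on the boundary dofs of $v$, and both are the identity on $V_{h,C}(\Gamma)$. Both assign to each corner dof at a cross point the mean of the four corresponding dofs of $v$.

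Suppose that $a_h^C$ is positive definite on $\mathcal W_Z$. In this case we say that *the method is well defined*. Let $\mathring{\mathcal H}$ be the subspace of $\mathcal H_Z$ on which all the $\ell_p$ vanish. It is the direct sum of its restrictions $\mathring{\mathcal H}_j$ to the subdomains. The coarse space $\mathcal H_0$ is its $a_h^C$-orthogonal complement in $\mathcal H_Z$.

Let $S_0$ and $S_j$ be the operators defined by $a_h^C$ on $\mathcal H_0$ and $\mathring{\mathcal H}_j$, and let $I_0$ and $\mathbb E_j$ be the inclusions of these spaces in $\mathcal H_Z$. Our preconditioner for $S_h$ is

$$B_*=(P_*I_0)S_0^{-1}(P_*I_0)^t+\sum_{j=1}^J(P_*\mathbb E_j)S_j^{-1}(P_*\mathbb E_j)^t .$$

We denote by $B_\Gamma$ the same expression with $P_\Gamma$ in place of $P_*$.

**Remark 2.** By (3.3), $\dim\mathcal H_0$ is the number of cross points. The basis function dual to $\ell_p$ is supported on the four subdomains at $p$, so the coarse matrix has a nine-point stencil.

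## 4 Condition Number Estimates

We begin with the characterization of the extreme eigenvalues, which is standard apart from the upper bound on $\lambda_{\min}$ (cf. [10]).

**Lemma 2.** *Suppose that the method is well defined, and let $(B,P)$ be $(B_*,P_*)$ or $(B_\Gamma,P_\Gamma)$. Then, with a constant independent of $Z$,*

$$1\le\lambda_{\min}(BS_h)\lesssim1,\qquad\lambda_{\max}(BS_h)=\max_{0\ne v\in\mathcal W_Z}\frac{a_h(Pv,Pv)}{a_h^C(v,v)}.\tag{4.1}$$

*Proof.* The additive Schwarz identity [3, Chapter 7] and the mutual orthogonality of $\mathcal H_0,\mathring{\mathcal H}_1,\dots,\mathring{\mathcal H}_J$ give

$$\langle B^{-1}u,u\rangle=\min\{a_h^C(v,v):v\in\mathcal H_Z,\ Pv=u\}.$$

We may replace $\mathcal H_Z$ by $\mathcal W_Z$, since $P\mathbb Hv=Pv$ and $\mathbb H$ does not increase the energy. This proves the formula for $\lambda_{\max}$. The choice $v=u$ gives $\lambda_{\min}\ge1$.

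Now let $u\in V_{h,C}(\Gamma)$ have $\partial_{xy}u(p)=1$ at one cross point, and all other boundary dofs zero. By (2.1), $a_h(u,u)\lesssim h^2$. If $Pv=u$, then $\partial_{xy}v_j(p)\ge1$ for some $j$, so $a_h^C(v,v)\gtrsim h^2$ by (2.1). Hence $\lambda_{\min}\lesssim1$. $\square$

The next lemma is the main step. If an affine function $w_K$ is given for each cell $K$, we write $[w]_E$ for the difference of the functions of the two cells with the common side $E$. It is an affine function on all of $\mathbb R^2$.

**Lemma 3.** *Let $Z$ be admissible. Let the $w_K$ be affine, with $w_K=0$ unless $K$ is a floating subdomain. Then*

$$\sum_E\Big(|\nabla[w]_E|^2+H^{-2}\|[w]_E\|_{L_\infty(E)}^2\Big)\lesssim H^{-2}\sum_E\sum_{p\in\partial E}|[w]_E(z_p)|^2 .\tag{4.2}$$

*Proof.* At a grid vertex $p$, list the neighbors $p_1,\dots,p_4$ counterclockwise, as in Definition 1 if $p$ is a cross point. Indices are taken modulo 4. Let $K_i$ be the cell between the sides $pp_i$ and $pp_{i+1}$, and put

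$$g_i=\nabla w_{K_i},\qquad m_i=g_i-g_{i-1},\qquad\mathcal A_p=\sum_{i=1}^4g_{i-1}\wedge g_i .$$

The two cells adjacent to a side occur in opposite orders at its two endpoints, and only finitely many terms are nonzero. Therefore

$$\sum_p\mathcal A_p=0.\tag{4.3}$$

Only cross points contribute, since all four $g_i$ vanish at any other vertex. Moreover $\sum_im_i=0$, and expanding the products shows that

$$\mathcal A_p=\mathcal A(m):=m_1\wedge m_2+m_3\wedge m_4 .$$

Fix a cross point $p$ and put $\epsilon_i=m_i\cdot t_i$. We claim that

$$c\,|m|^2\le-\mathcal A(m)+C|\epsilon|^2\qquad\text{whenever }\textstyle\sum_im_i=0,\tag{4.4}$$

where $c,C>0$ depend only on $\gamma$. Note that $|t_i|\approx1$.

Suppose first that $\epsilon=0$. Then $m_i=s_it_i^\perp$, where $\perp$ is the rotation by a right angle, and $\sum_is_it_i=0$. Taking the wedge product of this relation with $t_2$ and with $t_1$ gives

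$$D_{12}s_1=D_{23}s_3+D_{24}s_4,\qquad D_{12}s_2=-D_{13}s_3-D_{14}s_4 .$$

We insert these formulas into $\mathcal A(m)=D_{12}s_1s_2+D_{34}s_3s_4$ and use the Plücker identity $D_{13}D_{24}=D_{12}D_{34}+D_{14}D_{23}$. The result is

$$-D_{12}\,\mathcal A(m)=D_{13}D_{23}\,s_3^2+2D_{14}D_{23}\,s_3s_4+D_{14}D_{24}\,s_4^2 .$$

The matrix of this quadratic form has bounded positive entries, and its determinant is $D_{12}D_{23}D_{34}D_{14}\ge\gamma^4$. Hence $-\mathcal A(m)\gtrsim s_3^2+s_4^2\gtrsim|m|^2$.

For general $\epsilon$, determine $a,b\in\mathbb R^2$ from

$$a\cdot t_1=\epsilon_1,\quad a\cdot t_2=-\epsilon_2,\quad b\cdot t_3=\epsilon_3,\quad b\cdot t_4=-\epsilon_4 .$$

Since $D_{12},D_{34}\ge\gamma$, the vector $r=(a,-a,b,-b)$ satisfies $|r|\lesssim|\epsilon|$. The previous case applies to $m'=m-r$, and so

$$\mathcal A(m)\le-c|m'|^2+C|r|\,(|m'|+|r|).$$

Young's inequality now gives (4.4).

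We sum (4.4) over the cross points. The area terms cancel by (4.3). For $E=pp_i$ we have

$$|m_i|=|\nabla[w]_E|,\qquad|\epsilon_i|=H^{-1}\big|[w]_E(z_{p_i})-[w]_E(z_p)\big| .$$

This proves the bound for the gradient terms in (4.2). The other terms satisfy $\|[w]_E\|_{L_\infty(E)}\le|[w]_E(z_p)|+CH|\nabla[w]_E|$ for $p\in\partial E$. $\square$

**Remark 3.** Lemma 3 has no local version. Consider an $n\times n$ block of floating subdomains, and prescribe values at its $(n+1)^2$ points $z_p$. The four points of a cell are not collinear, so interpolating the values by an affine function imposes one condition per cell. The piecewise affine functions that satisfy all the constraints within the block thus form a space of dimension at least $2n+1$. Only three dimensions are accounted for by affine functions. The remaining folds are excluded by the clamped boundary, through (4.3).

We also need two finite element estimates of a familiar type. For an element $T$ of $\Omega_j$, let $\omega_T$ be the rectangle formed by the elements of $\Omega_j$ that touch $T$.

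**Lemma 4.** *Let $v\in W_j$. If $R\subset\Omega_j$ is a rectangle made of a bounded number of elements, then $\operatorname{osc}_R\nabla v\lesssim|v|_R$. Moreover, $\operatorname{osc}_{\Omega_j}\nabla v\lesssim\Lambda^{1/2}|v|_{\Omega_j}$.*

*Proof.* By inverse estimates, $\operatorname{osc}_T\nabla v\lesssim|v|_{H^2(T)}$. Only the normal component of $\nabla v$ jumps across a mesh edge $e$, and the jump is at most $C|e|^{-1/2}\|[\partial_nv]\|_{L_2(e)}$. This proves the first assertion.

Let $G$ be a continuous piecewise bilinear vector field whose value at each mesh vertex of $\bar\Omega_j$ is one of the limits of $\nabla v$ there. The first assertion gives

$$\|G-\nabla v\|_{L_\infty(T)}+|G|_{H^1(T)}\lesssim|v|_{\omega_T}.$$

It remains to apply the discrete Sobolev inequality [3, Section 4.9], which together with the Poincaré inequality gives $\operatorname{osc}_{\Omega_j}G\lesssim\Lambda^{1/2}|G|_{H^1(\Omega_j)}$. $\square$

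**Lemma 5.** *Let $E$ be the common side of $\Omega_j$ and $\Omega_k$, let $i\in\{j,k\}$, and let $g\in W_i$ vanish at the endpoints of $E$. There is a $\tilde g\in W_j$ whose edge dofs on $E$ are those of $g$, whose other boundary dofs vanish, and which satisfies*

$$|\tilde g|_{\Omega_j}^2\lesssim|g|_{\Omega_i}^2+\Lambda\|\nabla g\|_{L_\infty(\Omega_i)}^2 .$$

*Proof.* We may assume that $\Omega_j=(0,a)\times(0,b)$ and $\Omega_k=(0,a)\times(-b',0)$.

*The case $i=j$.* Fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Put

$$\rho(x)=\frac{x(a-x)}a,\qquad\theta(x,y)=\Big(1-\psi\Big(\frac\rho h\Big)\Big)\,\psi\Big(\frac{ay}{b\rho}\Big).$$

The function $\theta$ is smooth on $\bar\Omega_j$, and it vanishes where $\rho\le h$ or $y\ge b/2$. Let $r$ be the distance to the nearer endpoint of $E$. On the support of $\theta$ we have $\rho\approx r+h$, so $|\nabla^m\theta|\lesssim(r+h)^{-m}$ for $m=1,2$. Since $|g|\le r\|\nabla g\|_{L_\infty}$ and $[\partial_n(\theta g)]=\theta[\partial_ng]$, we obtain

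$$|\theta g|_{\Omega_j}^2\lesssim|g|_{\Omega_j}^2+\|\nabla g\|_{L_\infty}^2\int_{\Omega_j}\frac{dx\,dy}{(r+h)^2}\lesssim|g|_{\Omega_j}^2+\Lambda\|\nabla g\|_{L_\infty}^2 .$$

Let $g_0$ be the $Q_2$ Lagrange interpolant of $\theta g$. The estimates $|\theta g-g_0|_{H^m(T)}\lesssim h^{2-m}|\theta g|_{H^2(T)}$ for $m=1,2$ and the trace inequality give $|g_0|_{\Omega_j}\lesssim|\theta g|_{\Omega_j}$.

Consider an element that touches $\partial\Omega_j$ and is farther than $Ch$ from both endpoints of $E$, with $C$ large. On it, $\theta\equiv1$ if it touches $E$, and $\theta\equiv0$ otherwise. Thus $g_0$ has the required boundary dofs, with a bounded number of exceptions.

The exceptional dofs belong to elements on which $|g|+|g_0|\lesssim h\|\nabla g\|_{L_\infty}$. Such a dof of order $m$ is therefore wrong by at most $Ch^{1-m}\|\nabla g\|_{L_\infty}$. By (2.1), correcting these dofs with nodal basis functions changes the seminorm by at most $C\|\nabla g\|_{L_\infty}$.

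*The case $i=k$.* Put $\mu=b'/(2b)\approx1$. For a function $g$ on $\Omega_k$, define functions on $\Omega_j$ by

$$g_m(x,y)=g(x,-m\mu y)\quad(m=1,2),\qquad F=(2+\mu^{-1})g_1-(1+\mu^{-1})g_2 .$$

Then $F=g$ and $\partial_yF=\partial_yg$ on $E$. Let $\Pi$ be the interpolation into $W_j$ defined by the modified dofs, with derivatives taken from inside $\Omega_j$. Then $\Pi F$ and $g$ have the same dofs on $\bar E$. By the first case, it suffices to prove

$$|\Pi g_m|_{\Omega_j}\lesssim|g|_{\Omega_k},\qquad\|\nabla\Pi g_m\|_{L_\infty(\Omega_j)}\lesssim\|\nabla g\|_{L_\infty(\Omega_k)}.\tag{4.5}$$

Given an element $T$ of $\Omega_j$, let $R_T$ be the rectangle formed by the elements of $\Omega_k$ that meet the image of $\bar\omega_T$ under $(x,y)\mapsto(x,-m\mu y)$. These rectangles contain a bounded number of elements and have bounded overlap. For every affine $q$, inverse estimates on the two meshes give

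$$|\Pi(g-q)_m|_{\omega_T}+\|\nabla\Pi(g-q)_m\|_{L_\infty(T)}\lesssim h^{-1}\|g-q\|_{L_\infty(R_T)} .$$

By Lemma 4, there is a $q$ for which the right-hand side is at most $C|g|_{R_T}$. There is also a constant $q$ for which it is at most $C\|\nabla g\|_{L_\infty(\Omega_k)}$. Since $\Pi$ reproduces affine functions, (4.5) follows. $\square$

**Theorem 1.** *Under the assumptions of Section 2, let $Z$ be admissible, for example the family in Lemma 1. Then the method is well defined, its coarse space has one unknown per cross point, and*

$$\kappa(B_*S_h)\le C\,(1+\ln(H/h))^2 .$$

*The constant $C$ depends only on $c_0$, $\gamma$, $\eta$ and the quasi-uniformity of $\mathcal T_h$.*

*Proof.* Let $v\in\mathcal W_Z$.

*Step 1: the affine parts.* Let $w_j$ be the first order Taylor polynomial of $v_j$ at a corner of $\Omega_j$. If $\Omega_j$ is not floating, we choose the corner on $\partial\Omega$, so that $w_j=0$. Cells outside $\Omega$ are also assigned the zero function. By Lemma 4,

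$$H^{-1}\|v_j-w_j\|_{L_\infty(\Omega_j)}+\|\nabla(v_j-w_j)\|_{L_\infty(\Omega_j)}\lesssim\Lambda^{1/2}|v_j|_{\Omega_j}.\tag{4.6}$$

If $[w]_E\ne0$, then $E$ is a side of a floating subdomain. It therefore separates two subdomains $\Omega_j$ and $\Omega_k$, and both its endpoints are cross points. At such an endpoint $p$, the primal constraint, (3.1) and (4.6) give

$$|[w]_E(z_p)|=|\ell_p(w_j-v_j)-\ell_p(w_k-v_k)|\lesssim H\Lambda^{1/2}\big(|v_j|_{\Omega_j}+|v_k|_{\Omega_k}\big).$$

Lemma 3 then yields

$$\sum_E\Big(|\nabla[w]_E|^2+H^{-2}\|[w]_E\|_{L_\infty(E)}^2\Big)\lesssim\Lambda\|v\|_h^2 .\tag{4.7}$$

If $\|v\|_h=0$, then $v_j=w_j$ for all $j$ and all the jumps $[w]_E$ vanish, so $v=0$. The method is therefore well defined.

*Step 2: the corners.* Any two subdomains at a cross point are connected through at most two sides at that point. Hence (4.6) and (4.7) imply

$$\sum_p\sum_{j,k}\Big(H^{-2}|v_j(p)-v_k(p)|^2+|\nabla v_j(p)-\nabla v_k(p)|^2\Big)\lesssim\Lambda\|v\|_h^2,\tag{4.8}$$

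where $p$ runs over the cross points and $j,k$ run over the subdomains at $p$. From (3.3), (3.4), (4.6) and (4.8) we get

$$\|v^*\|_h^2+\sum_j\|\nabla(v_j^*-w_j)\|_{L_\infty(\Omega_j)}^2\lesssim\Lambda\|v\|_h^2 .\tag{4.9}$$

Let $\zeta_j\in W_j$ have the same corner dofs as $(Mv^*)_j-v_j^*$, and all other dofs zero. Its corner values vanish, because the values of $v^*$ agree at each corner. The derivative dofs of $v^*$ at the corners are those of $v$. Thus (2.1) and (4.8) give

$$\sum_j|\zeta_j|_{\Omega_j}^2\lesssim\Lambda\|v\|_h^2 .\tag{4.10}$$

*Step 3: the sides.* Let $E$ be the common side of $\Omega_j$ and $\Omega_k$. The functions $v_j^*$ and $v_k^*$ agree at its endpoints. Let $q$ be the affine function that takes these two common values and has the same derivative normal to $E$ as $w_j$. Then

$$|\nabla(q-w_j)|\le\|\nabla(v_j^*-w_j)\|_{L_\infty(\Omega_j)}.$$

Apply Lemma 5 to $v_k^*-q$ and to $v_j^*-q$, and let $g_{j,E}\in W_j$ be half the difference of the two resulting functions. Its edge dofs on $E$ are those of $(Mv^*)_j-v_j^*$, its other boundary dofs vanish, and

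$$|g_{j,E}|_{\Omega_j}^2\lesssim\sum_{i\in\{j,k\}}\Big(|v_i^*|_{\Omega_i}^2+\Lambda\|\nabla(v_i^*-w_i)\|_{L_\infty(\Omega_i)}^2\Big)+\Lambda|\nabla[w]_E|^2 .$$

By (4.7) and (4.9),

$$\sum_{j,E}|g_{j,E}|_{\Omega_j}^2\lesssim\Lambda^2\|v\|_h^2 .\tag{4.11}$$

*Step 4: conclusion.* On $\Omega_j$, the function $v_j^*+\zeta_j+\sum_Eg_{j,E}$ has the same boundary dofs as $P_*v$. The minimizing property of $\mathbb H$ and (4.9)–(4.11) give

$$a_h(P_*v,P_*v)\lesssim\Lambda^2a_h^C(v,v).$$

The theorem follows from Lemma 2. $\square$

**Remark 4.** The partially assembled space of [2] is contained in $\mathcal H_Z$, and $P_*=P_\Gamma$ on it. By (4.1), the largest eigenvalue of $B_*S_h$ is at least that of the method in [2]. Theorem 1 preserves the order of the bound, and we make no claim about the size of the constant.

## 5 Lower Bounds

A primal unknown associated with a vertex or a side requires that certain linear functionals, one on each adjacent subdomain, take the same value. This covers point values, derivatives, edge averages and adaptively chosen constraints. The following is Maxwell's count of unknowns and constraints for a framework, applied to BDDC.

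**Proposition 1.** *If $a_h^C$ is positive definite on the subspace of $\mathbb H\mathcal W$ defined by $n$ such primal unknowns, then $n$ is at least the number $J_f$ of floating subdomains.*

*Proof.* The functions that are affine on each floating subdomain and zero on the others form a subspace of $\mathbb H\mathcal W$ of dimension $3J_f$, on which $a_h^C$ vanishes. A primal unknown is shared by at most four subdomains, so it imposes at most three linear conditions. Hence $3n\ge3J_f$. $\square$

There are at most $J$ cross points, and $J_f/J\to1$ as $H\to0$ on a fixed domain. The coarse space of Theorem 1 is therefore asymptotically minimal.

From now on, $\Omega$ is a square divided into $N\times N$ equal squares. The eigenvalues are invariant under dilation, so in the proofs we take $\Omega=(0,N)^2$, $H=1$ and the grid $\mathbb Z^2$. The next lemma turns a folding wave into a large eigenvalue.

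**Lemma 6.** *Suppose that the method is well defined. Let $\xi\in\mathbb R^2\setminus\pi\mathbb Z^2$, $A>0$ and $\varepsilon\ge0$. Assume that there are complex affine functions $w_K$ and complex numbers $u_p$ such that*

$$|u_p|\le A,\qquad|w_K(z_p)-u_p|\le\varepsilon$$

*for every cell $K$ and each of its corners $p$. Assume also that the mean $\bar w(p)$ of the four values $w_K(p)$ equals $e^{\mathrm i\xi\cdot p}$ for $p\in2\mathbb Z^2$. Then, for $B=B_*$ and for $B=B_\Gamma$,*

$$\kappa(BS_h)\ge c\,(N^{-1}+\varepsilon)^{-2},$$

*where $c>0$ depends only on $\xi$, $A$, $\eta$ and the quasi-uniformity of $\mathcal T_h$.*

*Proof.* Since $\kappa\ge1$, we may assume that $\nu=N^{-1}+\varepsilon$ is small. Choose $\chi:\bar\Omega\to[0,1]$ with Lipschitz constant $O(1/N)$, equal to 1 on $[N/4,3N/4]^2$ and to 0 within distance $N/8$ of $\partial\Omega$. Let $\chi_K$ be its value at the center of the subdomain $K$, and put

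$$v_K=\chi_Kw_K+\sum_p\big(\chi(p)u_p-\chi_Kw_K(z_p)\big)\Phi_p|_K,$$

where $p$ runs over the cross points on $\partial K$. Then $v_K=0$ if $K$ is not floating, and $\ell_p(v_K)=\chi(p)u_p$. The real and imaginary parts of $v$ thus belong to $\mathcal W_Z$. The coefficients of the $\Phi_p$ are $O(\nu)$, so

$$\|v\|_h^2\lesssim N^2\nu^2 .\tag{5.1}$$

Let $\hat v=Pv$, where $P$ is the averaging operator of $B$. At the points of $2\mathbb Z^2\cap[N/3,2N/3]^2$ we have $\hat v(p)=e^{\mathrm i\xi\cdot p}+O(\nu)$. By symmetry we may assume that $\xi_1\notin\pi\mathbb Z$. With $e_1=(1,0)$, there are then at least $cN^2$ such points at which

$$|\hat v(p+2e_1)-2\hat v(p)+\hat v(p-2e_1)|=4\sin^2\xi_1+O(\nu)\gtrsim1 .\tag{5.2}$$

Put $R=p+(-2,2)\times(0,1)$ and $g=\partial_x\hat v$, and let $g_R$ be the mean of $g$ over $R$. The left-hand side of (5.2) is at most the $L_1$ norm of $g-g_R$ on the bottom side of $R$. By the trace and Poincaré inequalities in $BV(R)$, this norm is bounded by a constant times the total variation

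$$|Dg|(R)\le\sum_{T\subset\bar R}\|\nabla^2\hat v\|_{L_1(T)}+\sum_{e\text{ interior to }R}\|[\partial_n\hat v]\|_{L_1(e)}\lesssim|\hat v|_R .$$

The last step is the Cauchy–Schwarz inequality, with $\sum_e|e|^2\lesssim1$.

The rectangles $R$ have bounded overlap, and $[\partial_n\hat v]=0$ on $\Gamma$. Hence $\|\hat v\|_h^2\gtrsim N^2$. By (5.1), the real or the imaginary part of $v$ has a quotient of at least $c\nu^{-2}$ in (4.1). Since $\lambda_{\min}\lesssim1$, the lemma follows. $\square$

**Theorem 2.** *On the uniform $N\times N$ decomposition, fix $\delta_+,\delta_-\in\mathbb R^2$. Let $z_p=p+H\delta_+$ at even vertices and $z_p=p+H\delta_-$ at odd vertices, and put $d=\delta_+-\delta_-$.*

*(a) If*

$$\big||d_1|-|d_2|\big|<1<|d_1|+|d_2|,\tag{5.3}$$

*then the method is well defined and $\kappa(B_*S_h)\le C(1+\ln(H/h))^2$.*

*(b) If (5.3) fails, then $\kappa(B_*S_h)\ge cN^2$ and $\kappa(B_\Gamma S_h)\ge cN^2$ whenever the method is well defined.*

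*The positive constants may depend on $\delta_\pm$, but not on $N$, $H$ or $h$.*

Condition (5.3) says that $|d_1|$, $|d_2|$ and 1 are the sides of a nondegenerate triangle. Lemma 1 corresponds to $d=(1,1)$. Using the same functional (1.1) at every cross point, for instance the deflection, corresponds to $d=0$.

*Proof.* (a) Condition (5.3) forces $d_1d_2\ne0$. After a rotation of the grid by a multiple of a right angle, we may assume that $d_1,d_2>0$. List the neighbors as in Lemma 1. Up to a common sign, the vectors $t_i$ are

$$(0,1)-d,\qquad(-1,0)-d,\qquad(0,-1)-d,\qquad(1,0)-d .$$

Therefore

$$\begin{aligned}D_{12}&=1+d_1-d_2,&D_{13}&=2d_1,&D_{14}&=d_1+d_2-1,\\D_{23}&=1+d_1+d_2,&D_{24}&=2d_2,&D_{34}&=1-d_1+d_2 .\end{aligned}$$

These numbers are positive, so Theorem 1 applies.

(b) Put $\alpha=d_1+d_2$ and $\beta=d_1-d_2$. The failure of (5.3) means that

$$(\alpha^2-1)(\beta^2-1)\ge0 .\tag{5.4}$$

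Label the corners of a cell by compass directions. Let $s=1$ if its southwest corner is even, and $s=-1$ otherwise. A direct calculation gives

$$(1+s\alpha)z_{SW}+(1-s\alpha)z_{NE}=(1+s\beta)z_{SE}+(1-s\beta)z_{NW}.\tag{5.5}$$

The vectors $z_{NE}-z_{SW}=(1,1)$ and $z_{NW}-z_{SE}=(-1,1)$ are independent, so (5.5) is the only affine relation among the four points, up to a factor. Four values at these points can therefore be interpolated by an affine function exactly when they satisfy the same relation. The interpolant is then unique.

Let $\xi=(\sigma+\tau,\sigma-\tau)$, and put $u_p=U_\pm e^{\mathrm i\xi\cdot p}$ at even and odd vertices respectively, where

$$U_+=\cos\tau+\mathrm i\beta\sin\tau,\qquad U_-=\cos\sigma-\mathrm i\alpha\sin\sigma .$$

For these values the relation reads

$$U_s(\cos\sigma-\mathrm is\alpha\sin\sigma)=U_{-s}(\cos\tau+\mathrm is\beta\sin\tau).$$

For $s=1$ this is an identity. For $s=-1$ it says that $|U_-|=|U_+|$, that is,

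$$(\alpha^2-1)\sin^2\sigma=(\beta^2-1)\sin^2\tau .$$

By (5.4), this equation has real solutions $(\sigma,\tau)\ne(0,0)$ arbitrarily close to the origin.

For such a solution, let $w_K$ be the affine function with $w_K(z_p)=u_p$ at the corners of $K$. Translation invariance gives $\bar w(p)=\bar w(0)e^{\mathrm i\xi\cdot p}$ for $p\in2\mathbb Z^2$. As $(\sigma,\tau)\to0$, each $w_K$ tends to the constant 1. We can thus fix a solution, independently of $N$ and $h$, with $\bar w(0)\ne0$ and $\xi\notin\pi\mathbb Z^2$. After division by $\bar w(0)$, Lemma 6 applies with $\varepsilon=0$. $\square$

Finally, we show that the correction (3.4) cannot be omitted, however the points $z_p$ are chosen.

**Theorem 3.** *On the uniform $N\times N$ decomposition, let $Z$ be any family, possibly depending on $N$ and $h$, for which the method is well defined. Then*

$$\kappa(B_\Gamma S_h)\ge c\min(N^2,H/h),$$

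*where $c>0$ depends only on $\eta$ and the quasi-uniformity of $\mathcal T_h$.*

*Proof.* Recall that $H=1$. We may assume that $h\le1/4$, and that $z_p=p$ at the vertices that are not cross points, since these do not enter the method. Put $\delta=\max_p|z_p-p|$.

Suppose that $\delta\le h^{1/2}$. Take $\xi=(\pi/2,0)$ and $u_p=e^{\mathrm i\xi\cdot p}$. Let $w_K$ be the affine function of $x$ alone that takes the values $u_p$ at the corners $p$ of $K$. Then $|\nabla w_K|=\sqrt2$, so Lemma 6 applies with $\varepsilon=(2h)^{1/2}$ and gives the assertion.

Suppose that $\delta>h^{1/2}$, and choose a cross point $p$ with $|z_p-p|=\delta$. On the subdomain to the northeast of $p$, let $\Psi$ be the finite element function with $\nabla\Psi(p)=(z_p-p)/\delta$ and all other dofs zero. Put $v=\Phi_p-\delta^{-1}\Psi$ on this subdomain, and $v=0$ on the others. All the primal functionals vanish on $v$, so $v\in\mathcal W_Z$. By (2.1) and (3.3),

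$$\|v\|_h^2\lesssim1+\delta^{-2}\lesssim h^{-1}.$$

The function $\hat v=P_\Gamma v$ satisfies $\hat v(p)=1/4$ and $|\nabla\hat v(p)|\le h^{-1/2}/4$. It vanishes at the first mesh vertex to the west of $p$. On the mesh edge between these two points it is quadratic, and hence

$$|\partial_{xx}\hat v|\ge\frac{1-h^{1/2}}{2h^2}\ge\frac1{4h^2}.$$

An inverse estimate on an adjacent element gives $\|\hat v\|_h^2\gtrsim h^{-2}$. By Lemma 2, $\kappa(B_\Gamma S_h)\gtrsim h^{-1}$. $\square$
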